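# The Exact Worst Case of Asynchronous Decentralized Prioritized Planning in Valid Infrastructures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prioritized planning can run without a central solver if each robot replans whenever a message from a higher-priority robot reveals a conflict. Čáp, Novák, Kleiner and Selecký proved that their asynchronous algorithm of this kind terminates, and found it faster in experiments than a synchronized one. They gave no bound on how long it can run.

In this paper we a) observe that $n$ robots broadcast at most $2^n-1$ trajectories and b) construct a polygonal valid infrastructure of polynomial size in which $n$ identical discs broadcast exactly that many. The count is the same for every priority order and every timing of computation and of reliable, order-preserving communication. We assume that messages are handled one at a time, as in the published pseudocode, and that the planner minimizes arrival time to within $1/(20n)$, for robots of unit radius and speed. One robot then makes $2^{n-1}$ consecutive planner calls, whereas the centralized and synchronized algorithms need at most $n$.

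We also study robots that read all waiting messages before replanning. If delivery is instantaneous and planner calls last between $1$ and $\rho$ time units, where $2\le\rho\le2^{n/6}$, the worst case falls to $\Theta(\rho n^2)$ broadcasts.

*Note to Practitioners.* A layout in which parked vehicles never obstruct traffic guarantees that revised prioritized planning succeeds. It does not guarantee that an asynchronous negotiation ends soon. Our example is artificial, but it shows that better priorities, equal processors and a perfect network cannot supply such a guarantee. Emptying the inbox before each replanning does supply one when delivery is immediate and planning times are bounded.

## I. Introduction

In prioritized planning [3], robots are ranked and each one avoids the trajectories of those ranked above it. The method makes one single-robot planner call per robot, but it may fail on solvable instances. Čáp et al. [1] identified a class of environments, the *valid infrastructures*, in which a revised version always succeeds.

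There are two standard ways to distribute the computation. The synchronized algorithm of Velagapudi et al. [4] works in rounds, and all trajectories are final after $n$ of them. The asynchronous algorithm [1], [2] lets a robot react to each message as it arrives. In the experiments of [1] it finished sooner but sent more messages. Its termination proof asserts only that the number of messages is finite.

Much work on prioritized planning concerns the choice of priorities, e.g. [5], [6]. In particular, Ma et al. [6] give instances on which every priority order yields a suboptimal solution. We know of no earlier superpolynomial lower bound on the number of replannings in the asynchronous algorithm.

The closest results come from network routing. Asynchronous Bellman–Ford and path-vector protocols can send exponentially many messages [7], [9], [10]. Those examples rely on unfavorable delays or timers, and Tsitsiklis and Stamoulis [8] show that suitable random delays keep the expected message rate polynomial. One might therefore expect asynchronous prioritized planning to be slow only when the timing or the priorities are badly chosen.

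This paper makes two contributions. 1) We determine the exact worst case, $2^n-1$ broadcasts. With a near-optimal planner, a single valid infrastructure attains it under all priority orders and in all executions. 2) We analyze the natural remedy of reading all waiting messages at once, and we show that on a star-shaped roadmap the order of delivery alone separates exponential from quadratic behavior.

## II. Problem Definition

We use the model of [1] with identical robots. Robots $1,\dots,n$ are discs of radius $1$ and maximum speed $1$ in a closed workspace $\mathcal W\subseteq\mathbb R^2$. A point is *free* if the unit disc around it lies in $\mathcal W$.

A trajectory of robot $i$ is *satisfying* if it begins at the start $s_i$, visits only free points, obeys the speed limit, and rests at the goal $g_i$ from some time on. The earliest such time is its *arrival time*. Two trajectories *conflict* if the two discs intersect at some moment.

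The starts and goals are the *endpoints*. They form a *valid infrastructure* with $\mathcal W$ if any two of them are joined by a path of free points that keeps distance at least $2$ from all other endpoints.

### Algorithms

We keep names and priorities separate. We write $j\prec i$ if $j$ has higher priority than $i$, and the highest-priority robot has *rank* $1$.

Each robot has a *store* that holds the last trajectory received from each higher-priority robot. Its *planner* returns a satisfying trajectory that conflicts with nothing in the store. In the revised variant, the robot must also avoid the start discs of lower-priority robots. The planner is *$\gamma$-accurate* if it succeeds whenever such a trajectory exists and its arrival time exceeds the infimum by at most $\gamma$. Its choices are otherwise arbitrary.

The asynchronous algorithm AD-PP and its revised variant AD-RPP [1, Algorithm 4], jointly written AD-(R)PP, run as follows on robot $i$.

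1. Call the planner with an empty store and broadcast the result.
2. On a message from $j\prec i$, overwrite the entry of $j$ in the store. If the current trajectory now conflicts with the store, call the planner and broadcast the result. Ignore all other messages.

The centralized algorithm (R)PP makes $n$ planner calls. In the synchronized algorithm SD-(R)PP, each robot makes at most one call per round, and by induction the robot of rank $k$ is silent after round $k$. It therefore needs at most $n$ rounds of planning and $n(n+1)/2$ broadcasts.

### Assumptions on Communication

Every message is eventually handled by every robot, and the messages of one sender are handled in the order they were sent. An *execution* is any run with these two properties. A statement about all executions thus also covers stronger channels, including instantaneous broadcast.

### Notation

Let $\Gamma$ be a graph on the robots and $N(i)$ the set of neighbors of $i$. For a given priority order, define
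$$p_i:=1+\sum_{j\in N(i),\ j\prec i}p_j .$$
This counts the paths in $\Gamma$ that descend in priority and end at $i$. If $\Gamma$ is complete and $i$ has rank $k$, then $p_i=2^{k-1}$.

## III. Message Complexity of the Asynchronous Algorithm

The termination proof of [1] is easily made quantitative.

**Proposition 1.** *Suppose that in an execution of AD-(R)PP, trajectories broadcast by two different robots conflict only if these robots are adjacent in $\Gamma$. Then robot $i$ broadcasts at most $p_i$ times. In particular, every execution on every instance has at most $2^n-1$ broadcasts.*

*Proof.* Before a message is handled, the current trajectory is consistent with the store, and the message changes one entry. So only a message from a higher-priority neighbor can cause a broadcast, and it causes at most one. Induction on rank gives the first claim. For the second, take $\Gamma$ complete. ∎

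The bound may look loose. To attain it, every message must hit the current trajectory of every lower-priority neighbor, although that trajectory was chosen to avoid the sender's previous one. Our main result is that this can be forced.

**Theorem 2.** *For every $n\ge2$ and every graph $\Gamma$ on $\{1,\dots,n\}$ there is a valid infrastructure, with tasks for $n$ identical robots, that has the following properties.*

*a) The workspace is a rectilinear polygon with holes. Its diameter and number of vertices are $n^{O(1)}$, and its coordinates are rationals of $O(\log n)$ bits.*

*b) For every priority order, every $\frac1{20n}$-accurate planner and every execution of AD-(R)PP, each message from a higher-priority neighbor causes a successful replanning, and no other message causes a replanning. Hence robot $i$ broadcasts exactly $p_i$ times.*

Taking $\Gamma$ complete gives the following.

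**Corollary 3.** *There is a valid infrastructure of polynomial size on which AD-(R)PP with a $\frac1{20n}$-accurate planner makes exactly $2^n-1$ broadcasts, for every priority order and in every execution. If planner calls last between $1$ and $\rho$ time units, it runs for at least $2^{n-1}$ time units. On the same instance (R)PP and SD-(R)PP spend at most $n\rho$ on planning.*

Dense interaction is not needed for a particular order to be bad. Join $i$ and $j$ when $1\le|i-j|\le2$ and use the order $1\prec\dots\prec n$. Then each robot has at most four neighbors, yet $p_i=1+p_{i-1}+p_{i-2}$ grows exponentially.

The idea of the construction is to let each trajectory display one bit. A robot must dodge each higher-priority neighbor in one of two ways, depending on the neighbor's bit. Its own bit is a parity of these choices, so every incoming message flips it. The same mechanism multiplies glitches in circuits of exclusive-or gates.

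The difficulty is that identical robots can use each other's corridors. If two of them reach a junction together, either can continue along the other's route and so escape the parity computation. We therefore let corridors cross only where their users pass at different times. Conflicts occur instead at openings too narrow for a robot to get through. Obstacles that let robots obstruct each other without trading places are familiar from hardness proofs such as [11].

## IV. The Worst-Case Infrastructure

We first draw a schematic, which fixes how the corridors are connected. We then assign travel times and finally build a workspace that realizes them. Throughout,
$$\eta:=\frac1{200n^2},\qquad \delta:=\frac\eta n,\qquad \varepsilon:=\frac1{10n}.$$

### Lanes

For robot $i$, write $[x,h]$ for the point $(x,\ ix-i^2+\eta h)$ and call $h$ its *level*. The *network* of robot $i$ has four kinds of parts.

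- **Rails.** For $r=0,\dots,2n-1$, rail $r$ runs from $[2,3r]$ to $[2n,3r]$. Write $r=bn+a$ with $b\in\{0,1\}$ and $0\le a<n$. The rail has *bit* $b$, and it is *accepting* if $a\equiv b\pmod 2$.
- **Entry.** A segment leads from $s_i=[0,0]$ to $[1,0]$. From there, two segments lead to the left ends of rails $0$ and $n$.
- **Exit.** A segment leads from $[2n+1,0]$ to $g_i=[2n+2,6n]$. The accepting rails are prolonged until they meet it.
- **Stages.** For each $j\in N(i)$ there is a *stage $j$*, centered at $c=i+j$. In it, each rail $r$ has three *lanes*:
  - the *main lane*, which is the part of the rail with $|x-c|\le0.3$;
  - the *even siding*, the polyline $[c-0.3,3r]$, $[c-0.2,3r-1]$, $[c+0.2,3r-1]$, $[c+0.3,3r]$;
  - the *odd siding*, the polyline $[c-0.4,3r]$, $[c-0.3,3r+1]$, $[c+0.3,3r+1]$, $[c+0.4,3r+3]$, which is omitted for the top rail.

A *route* of robot $i$ is a left-to-right path from $s_i$ to $g_i$ in its network. It takes one lane in each stage. Only an odd siding changes the rail, and it climbs by one. There are at most $n-1$ stages, so all rails of a route have the same bit, which we call the bit of the route. By the definition of accepting rails:

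> (R) Each choice of "main", "even" or "odd" for every stage is realized by exactly one route. The bit of this route is the number of its odd sidings modulo 2.

The network of robot $i$ does not cross itself. Its levels lie in $[-1,6n]$, and its segments have slopes within $10n\eta<1/4$ of $i$.

If a point has level $h$ for robot $i$ and level $h'$ for robot $j\neq i$, then
$$x=i+j+\eta\,\frac{h'-h}{i-j},\tag{1}$$
so $|x-(i+j)|<0.02$. In this range both networks consist of parallel segments at integer levels, and each segment of one crosses each segment of the other exactly once. No three networks share a point.

Let $\mathcal G$ be the plane graph formed by all the networks. Its vertices are the dead ends (including the endpoints), the forks and merges of degree three, and the crossings of degree four. It is connected, because rails of different robots cross. Each edge belongs to one robot, its *owner*. By (1) and the coordinates above, each edge spans at least $\delta$ in the $x$-direction.

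Next we specify the intended conflicts. For adjacent $i$ and $j$, consider a lane in stage $j$ of robot $i$ and a lane in stage $i$ of robot $j$. They *clash* in exactly the following cases.

| One lane | The other lane |
|---|---|
| any main lane | any main lane |
| a main lane with bit 0 | an even siding |
| a main lane with bit 1 | an odd siding |

This relation does not refer to priorities.

### Clocks

Put $M:=20n^3/\delta$. The *clock* of robot $i$ is the affine function
$$T_i(x,y):=Mx+2i(y+i^2)-i^2x .$$
On the robot's own network it equals $Mx+i^2x+2i\eta h$. Hence $T_i(s_i)=0$, and on that network
$$|T_i-Mx|\le4n^3.\tag{2}$$
The *weight* of an edge is the increase of its owner's clock from its left end to its right end. By (2), it is at least $M\delta-8n^3=12n^3$.

**Lemma 4.** *a) Every route of robot $i$ has weight $T_i(g_i)$. Every other path from $s_i$ to $g_i$ in $\mathcal G$ has weight at least $T_i(g_i)+\delta/2$. b) At a crossing of the networks of $i$ and $j$, we have $|T_i-T_j|\ge1$.*

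*Proof.* a) Let an edge owned by $j$ have displacement $(u,\mu u)$, so that $u\ge\delta$ and $|\mu-j|\le1/4$. Along it, $T_i$ increases by
$$\bigl(M+\mu^2-(\mu-i)^2\bigr)u>0 .$$
If $j\ne i$, the weight of the edge exceeds this increase by
$$\bigl((\mu-i)^2-(\mu-j)^2\bigr)u\ \ge\ \Bigl(\tfrac9{16}-\tfrac1{16}\Bigr)\delta=\frac\delta2 .$$
If any edge is traversed from right to left, $T_i$ decreases, so the weight exceeds the change of $T_i$ by more than $\delta/2$. On an edge of $i$ traversed from left to right, the weight equals the change. Summing along the path proves a).

b) At a crossing $x>2$, so $|T_i-T_j|\ge|i^2-j^2|\,x-24n^2\eta>6-0.12$. ∎

### Pinches

Let $v$ be a crossing of two clashing lanes. The two edges that leave $v$ to the right are consecutive in the cyclic order around $v$. We bend them towards each other until they touch, without crossing, at one point $w$. This point is a *pinch*. It is not a junction of $\mathcal G$, and paths may not change edges there.

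We give the pinch the time $T(w):=Mx(v)+10n^3$ on both owners' clocks. The pinch splits each of the two edges into two *links*, again weighted by clock increase. By (2), these weights are at least $6n^3$. An edge without a pinch is a single link.

For the purpose of drawing, regard pinches as vertices. We obtain a connected plane graph of maximum degree four with $V=O(n^4)$ vertices. Its link weights lie between $1$ and some $Q=n^{O(1)}$.

### Corridors

We use the following standard result [12]. A connected plane graph with $V$ vertices and maximum degree four can be drawn on an $O(V)\times O(V)$ integer grid, with edges as internally disjoint paths along grid lines, preserving the cyclic order at every vertex. Parallel links are subdivided before applying it.

Let $A=O(V^2)$ be the number of unit grid segments used. Because cyclic orders are preserved, routes go straight through crossings and turn by a right angle at pinches. Choose an integer $\lambda=n^{O(1)}$ with $\lambda\ge10^5AQ$ and $\lambda\delta\ge V+2$, and put $K:=2A\lambda$. We modify the drawing in three steps.

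**Step 1: scaling.** Scale the drawing by $\lambda$. Around the midpoint of each scaled unit segment, reserve a square box of side $\lambda/4$. The boxes are disjoint. In each box insert a *tooth*, a rectangular detour of width $100$ and depth $100$.

**Step 2: opening the pinches.** Take local coordinates with the pinch at the origin, in which the links of one robot point left and down and those of the other point right and up. Shift the four incident segments sideways by $1/3$, so that the two corners move to $(-\frac13,-\frac13)$ and $(\frac13,\frac13)$. Each shifted segment ends at a tooth, so the drawing stays rectilinear. We call the origin the *center* of the pinch.

**Step 3: tuning.** Put $\kappa:=2-\pi/2$. The *driving length* $|P|$ of a path $P$ is its length in the drawing, minus $\kappa$ for each turn. This is its length when every corner is replaced by a quarter circle of radius $1$.

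We charge the turns made by routes to links. A turn inside a link is charged to that link, and a turn at a pinch is shared equally by its two links. A turn at a fork is charged to the outgoing link, and a turn at a merge to the incoming link. A fork has one incoming link and a merge has one outgoing link, so these charges do not depend on the route. Each link thus has a *charged length*, and the driving length of a route is the sum of the charged lengths of its links.

We now lengthen each link until its charged length is $K$ times its weight, plus $\varepsilon$ if it is the first link of a siding. Before tuning, every link is shorter than $K$, so the required increase lies between $0$ and $KQ+1\le\lambda^2/10^4$. One box holds at least $\lambda/1000$ teeth spaced $100$ apart, each of any depth between $100$ and $\lambda/9$. Adding and deepening teeth in one box therefore gives every increase in the required range. Finally, we round the depths to rationals of $O(\log n)$ bits, with total error over all links at most $\varepsilon/10$.

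Put $L_i:=K\,T_i(g_i)$. A *segment* now means a straight part of the drawing between consecutive vertices or bends. The drawing has three properties.

- **(D1)** Every segment has length at least $50$. Two segments are at least $50$ apart unless they share an end or are incident to the same pinch.
- **(D2)** A route $P$ of robot $i$ with $k$ sidings satisfies $\bigl||P|-L_i-k\varepsilon\bigr|\le\varepsilon/10$. If $z$ is a crossing or a pinch on $P$, the part before $z$ has driving length between $KT_i(z)-\varepsilon/10$ and $KT_i(z)+n\varepsilon$. The part after $z$ has driving length at least $L_i-KT_i(z)-\varepsilon/10$.
- **(D3)** Every simple path in $\mathcal G$ from $s_i$ to $g_i$ that is not a route has driving length greater than $L_i+1$.

Properties (D1) and (D2) are immediate from the construction. For (D3), a simple path makes at most one uncharged turn per vertex. By Lemma 4a, its driving length is at least $L_i+K\delta/2-\varepsilon/10-\kappa V$, and $K\delta/2\ge V+2$.

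The workspace $\mathcal W$ is the Minkowski sum of the drawing and the square $[-1,1]^2$. It satisfies Theorem 2a.

### Properties

We first describe where a robot can go. Place a $2\times2$ square around every bend, fork, merge and crossing. The parts of the drawing outside these squares are the *pieces*, and the points where pieces meet squares are the *ports*. Outside the squares the corridors have width exactly $2$, so every free point there lies on a piece.

At a pinch, two squares overlap. Locally, one corridor lies in $\{x,y\le\frac23\}$ and the other in $\{x,y\ge-\frac23\}$. So the line $x+y=0$ meets $\mathcal W$ there in a segment of length $4\sqrt2/3<2$, and no point of this segment is free. The line separates the ports of one corridor from those of the other. **A robot therefore cannot change corridors at a pinch.**

Two ports of one square are either opposite or adjacent. Opposite ports are joined by a free segment of length $2$. Adjacent ports are joined by a free quarter circle of radius $1$ around the inner corner between them.

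Neither connection can be made faster by any trajectory. For opposite ports this is clear. For adjacent ports, the inner corner is a boundary point of $\mathcal W$. The robot's center stays at distance at least $1$ from it, so its angular speed around the corner is at most $1$.

Every simple path $P$ in $\mathcal G$ thus yields a free curve of length $|P|$. By (D1), this curve stays far from all endpoints other than its own ends. Since $\mathcal G$ is connected, **the infrastructure is valid.**

For a route $P$, the *canonical trajectory* $\tau_P$ runs along this curve at full speed from time $0$ and then rests at the goal. It avoids the start discs of all other robots.

Call a satisfying trajectory of robot $i$ *punctual* if it arrives by time $L_i+n\varepsilon$. The next lemma shows that punctual trajectories are essentially canonical.

**Lemma 5.** *For every punctual trajectory $\tau$ of robot $i$ there is a route $P$ of robot $i$ such that:*

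*a) the arrival time of $\tau$ is at least $|P|$;*

*b) $\tau(t)$ is within distance $5$ of $\tau_P(t)$ for all $t$;*

*c) for each pinch $w$ on $P$, the robot is within $0.89$ of the center of $w$ at some time between $KT(w)-\varepsilon/10$ and $KT(w)+n\varepsilon+\varepsilon/10$.*

*Proof.* List, in order, the occasions on which $\tau$ traverses a piece from one end to the other. By the description above, they form a walk from $s_i$ to $g_i$ that does not change corridors at pinches. Erase its loops. What remains is a simple path $P$ in $\mathcal G$, whose pieces $\tau$ traverses in order during disjoint time intervals.

Each traversal takes at least the length of its piece. Each gap between consecutive traversals leads from one port of a square to another, so it takes at least $2$ or $\pi/2$, respectively. This proves a), and (D3) shows that $P$ is a route.

Let $\sigma$ be the arrival time minus $|P|$. This is the total time lost against the lower bounds just given. By (D2), $\sigma\le n\varepsilon+\varepsilon/10<0.11$.

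During a traversal, $\tau(t)=\tau_P(t')$ for some $t'\in[t-\sigma,t]$. A gap lasts at most $2+\sigma$, so during a gap the two trajectories are at most $\sigma+2(2+\sigma)<5$ apart. Before the first and after the last traversal, both are within $\sigma$ of the same endpoint. This proves b).

For c), we may assume by symmetry that the robot's corner is $(-\frac13,-\frac13)$. Its inner corner is then $z=(-\frac43,-\frac43)$. The gap at this corner lasts at most $\pi/2+\sigma$, which is too short to go the long way around $z$. The robot therefore crosses the ray from $z$ through the center of the pinch, say at time $t^*$.

By the bound on angular speed, $t^*$ is at least $\pi/4$ away from both ends of the gap, and so at most $\pi/4+\sigma$ after its beginning. At that time the robot's distance from $z$ lies between $1$ and $1+\pi/4+\sigma<1.9$. The center lies on the same ray at distance $4\sqrt2/3\in(1.88,1.89)$. Hence the robot is within $0.89$ of it.

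Finally, $t^*$ is at least the driving length of $P$ before $w$, and at most the arrival time minus the driving length after $w$. Now (D2) gives the stated interval. ∎

We say that $\tau$ *follows* such a route $P$. By (D2), $\tau_P$ is itself punctual and follows $P$.

**Lemma 6.** *Let punctual trajectories of robots $i\ne j$ follow routes $P$ and $P'$. They conflict if and only if a lane of $P$ clashes with a lane of $P'$.*

*Proof.* If two lanes clash, both routes pass the corresponding pinch. By Lemma 5c, both robots come within $0.89$ of its center, at times that differ by at most $n\varepsilon+\varepsilon/5\le0.11$. At either of these times their distance is at most $2\cdot0.89+0.11<2$.

Now suppose that no lanes clash, so that the routes have no common pinch, and that the discs nevertheless meet at time $t$. By Lemma 5b, $\tau_P(t)$ and $\tau_{P'}(t)$ are at most $12$ apart. Each of them is within $1/2$ of a segment of its route. By (D1), these two segments share an end, which must be a crossing $v$.

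Both routes run straight through $v$, at right angles to each other. So both canonical positions are within $14$ of $v$, and both canonical trajectories pass $v$ within $14$ time units of $t$. By (D2), $K\,|T_i(v)-T_j(v)|\le29$. This contradicts Lemma 4b, since $K>29$. ∎

We can now say exactly what the planner does.

**Lemma 7.** *Suppose that all trajectories in the store of robot $i$ are punctual. Suppose also that each neighbor $j$ present in the store follows a route that takes a main lane in its stage $i$. Let $P^*$ be the route of robot $i$ that takes, in stage $j$,*

- *the odd siding if $j$ is stored with bit 0,*
- *the even siding if $j$ is stored with bit 1,*
- *the main lane if $j$ is not stored.*

*Then an $\varepsilon/2$-accurate planner returns a punctual trajectory that follows $P^*$.*

*Proof.* Let $k\le n-1$ be the number of stored neighbors. No lane of $P^*$ clashes with a lane of a stored route. By Lemma 6, $\tau_{P^*}$ is a feasible answer, in the revised variant as well. By (D2), the planner's answer therefore arrives by time $L_i+(k+0.6)\varepsilon$. It is punctual, so it follows some route $P$.

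The answer conflicts with no stored trajectory. By Lemma 6 and the table of clashes, $P$ takes the same kind of siding as $P^*$ in the $k$ stages of the stored neighbors. One more siding would give $|P|\ge L_i+(k+0.9)\varepsilon$, contrary to Lemma 5a. Hence $P=P^*$ by (R). ∎

### Proof of Theorem 2

Validity and part a) were shown above. For b), note that $\varepsilon/2=1/(20n)$. Fix a priority order and an execution. We use induction over its events.

**Induction assumption:**

1. For each robot, its $m$-th broadcast is punctual and follows a route with bit $(m-1)\bmod2$. This route takes main lanes in the stages of all lower-priority neighbors.
2. Suppose that an initialized robot $i$ has handled $m_j$ messages from each higher-priority neighbor $j$. Then it has broadcast exactly $1+\sum_jm_j$ times. In stage $j$, its current route takes the main lane if $m_j=0$, the odd siding if $m_j$ is odd, and the even siding otherwise.

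**Base step (initialization of a robot):** The store is empty. By Lemma 7, the first trajectory is punctual and takes only main lanes. By (R), its bit is $0$.

**Induction step (robot $i$ handles a message from $j\prec i$):** If $j$ is not a neighbor, Lemma 6 shows that there is no conflict, and $i$ stays silent.

If $j$ is a neighbor, the message is its $(m_j+1)$-th broadcast. By item 1, this trajectory takes a main lane with bit $m_j\bmod2$ in stage $i$. Item 2 leaves three cases:

- If $m_j=0$, robot $i$ takes a main lane.
- If $m_j$ is odd, robot $i$ takes an odd siding and the incoming bit is $1$.
- If $m_j$ is even and positive, robot $i$ takes an even siding and the incoming bit is $0$.

In each case the lanes clash. By Lemma 6 the trajectories conflict, so robot $i$ replans.

Increase $m_j$ by one. Every stored neighbor $l$ now has bit $(m_l-1)\bmod2$. By item 1, Lemma 7 applies, and it shows that the new route is the one described in item 2. This route takes main lanes towards lower-priority neighbors, since they are never stored. By (R), its bit is $\sum_lm_l\bmod2$. The new broadcast has number $1+\sum_lm_l$, so item 1 holds as well.

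Every message is eventually handled. The final numbers of broadcasts therefore satisfy the recurrence that defines $p_i$. ∎

### Limitations

The corridors are exactly as wide as a robot, and the polynomial bounding the size of the workspace has high degree. The planner must be accurate enough to notice a detour of length $\varepsilon$. The pinches also depend on the robots having physical extent, so Theorem 2 makes no claim about point agents on a grid.

## V. Variants of the Implementation

### Draining the Inbox

In Theorem 2 a robot may spend most of its time answering messages that are already out of date. An obvious remedy is the *draining variant*, in which an idle robot moves all waiting messages into its store and then checks for conflicts once.

Proposition 1 still applies to this variant. On the instances of Theorem 2, part b) of that theorem also applies, provided that no batch contains two messages from higher-priority neighbors. Indeed, the other messages of the batch cause no conflict, so they can be regarded as handled first.

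We say that an execution is *$\rho$-timed* if all robots start at time $0$, each planner call lasts between $1$ and $\rho$ time units, and everything else, including delivery, is instantaneous.

**Theorem 8.** *Consider the draining variant. In b) and c), assume a $\frac1{20n}$-accurate planner.*

*a) On every instance, a $\rho$-timed execution ends by time $(2n-1)\rho$ and has at most $\rho n^2$ broadcasts.*

*b) For $2\le\rho\le2^{n/6}$ there are a valid infrastructure, a priority order and a $\rho$-timed execution with at least $\rho\lfloor n/3\rfloor^2/4$ broadcasts.*

*c) On the instance of Corollary 3, every priority order has a $2^n$-timed execution with $2^n-1$ broadcasts.*

*Proof.* a) Once all higher-priority robots have fallen silent, a robot finishes its current call and makes at most one more. By induction, the robot of rank $k$ is done by time $(2k-1)\rho$. It therefore makes at most $(2k-1)\rho$ calls, and these bounds sum to $\rho n^2$.

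b) We describe a graph $\Gamma$ together with call durations, and we use the instance of Theorem 2 for this graph. Priorities decrease in the order in which robots are introduced. Each message from a higher-priority neighbor will arrive separately, when its receiver is idle or is just finishing a call. So each such message causes exactly one call.

Say that a robot has *pattern* $(t,d,q)$ if it broadcasts at the times $t,t+d,\dots,t+(q-1)d$. Put $m=\lfloor n/3\rfloor$ and begin with a path of $m$ robots. Their first calls last $\rho$ and their later calls last $\rho/2$. By induction, the $k$-th of them has pattern $(\rho,\rho/2,k)$.

Suppose that the latest robot $v$ has pattern $(t,d,q)$ with $d\ge2$ and $2d\le t\le\rho$. Add two robots:

- Robot $u$ is adjacent to $v$. Its first call lasts $t-d/2$ and its later calls last $d/2$. It has pattern $(t-d/2,\ d,\ q+1)$.
- Robot $v'$ is adjacent to $u$ and $v$, so it hears one message every $d/2$ time units from time $t-d/2$ on. Its first call lasts $t-d+1$ and its later calls last $1$. It has pattern $(t-d+1,\ d/2,\ 2q+2)$.

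The new pattern again satisfies $2d\le t\le\rho$. We can repeat this step $\lfloor\log_2\rho\rfloor-1$ times, using at most $n/3$ robots. The last robot then has $d\ge1$ and $q\ge m\rho/4$.

Attach $m$ further robots to this last robot only, with calls of duration $1$, and leave any remaining robots isolated. Each attached robot broadcasts more than $m\rho/4$ times.

c) At each positive integer time, let the lowest-priority busy robot finish its call. All robots below it are then idle and receive this one message, while the robots above it ignore the message. So Theorem 2b applies. There are $2^n-1$ broadcasts, one per time unit, and every call lasts between $1$ and $2^n$. ∎

The timing in b) resembles the use of unequal timers in [10]. The assumption on delivery in a) matters. Suppose that a shared channel transmits all broadcasts one after another, and that each transmission takes longer than any planner call. Then no batch has two messages, and draining saves none of the $2^n-1$ transmissions in Corollary 3.

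### Order of Delivery

If unfavorable delays are allowed, a much simpler environment already gives an exponential bound. Consider a star roadmap whose $2n$ leaves are the endpoints. Time is discrete, and robots conflict if they share a vertex or swap along an edge.

An optimal trajectory waits at its start and crosses the center in the first time step, or *slot*, not used by a stored trajectory. Robots therefore compete for the smallest unused number. Exponential examples are known for related renaming protocols [13].

**Proposition 9.** *Run AD-(R)PP on the star with an optimal planner, $n\ge3$ robots and any priority order.*

*a) Some execution has $2^{n-1}+2n-3$ broadcasts, with or without draining.*

*b) If all robots receive all messages in the single order in which they were sent, there are at most $n(n+1)/2$ broadcasts.*

*Proof.* Name the robots by rank.

a) Robot $k$ receives all messages of robot $k-1$, then all messages of robot $k-2$, and so on. Each message is delivered when robot $k$ is idle. Robot 1 announces slot $1$, robot 2 announces $1,2$, and robot 3 announces $1,2,1,3$.

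We claim that robot $k\ge3$ announces the pair $1,2$ exactly $2^{k-3}$ times, followed by $1,k$. Let $k\ge4$ and assume the claim for smaller ranks. Robot $k$ starts in slot $1$.

- The messages of robot $k-1$ make it switch between slots $1$ and $2$ a total of $2^{k-3}+1$ times, and leave it in slot $2$.
- For $j=k-2,\dots,3$, the first and last messages of robot $j$ cause no conflict. The other $2^{j-2}$ messages each cause a switch, and robot $k$ again ends in slot $2$.
- Robot 2 causes one switch, back to slot $1$.

This makes $2^{k-2}$ switches. The message of robot 1 then sends robot $k$ to slot $k$, which proves the claim. The total is $3+\sum_{k=3}^n(2^{k-2}+2)=2^{n-1}+2n-3$.

b) At any moment, robot $k$ has received a prefix of the global sequence of messages. Suppose that some robot above $k$ announces slot $t$ in this prefix, and let $j$ be the highest-priority robot to do so. Robot $j$ leaves slot $t$ only after a still higher robot has announced it. So the prefix contains no later message of $j$, and slot $t$ is in the store of $k$.

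The set of stored slots therefore only grows, and robot $k$ never returns to a slot it has left. It only ever chooses among slots $1,\dots,k$, so it broadcasts at most $k$ times. ∎

A single global order of delivery thus cures the star. By Theorem 2, it does not cure valid infrastructures in general.

## VI. Conclusion

The bound of $2^n-1$ broadcasts implicit in the termination proof of asynchronous prioritized planning cannot be lowered by even one message. With a near-optimal planner and message-by-message handling, identical discs attain it in a valid infrastructure of polynomial size, regardless of priorities and timing. The speed advantage observed in [1] therefore does not extend to a guarantee on valid infrastructures.

Draining the inbox restores a running time of $O(n\rho)$ when delivery is instantaneous and planner calls last between $1$ and $\rho$. For $2\le\rho\le2^{n/6}$, the worst-case number of broadcasts is then $\Theta(\rho n^2)$, against at most $n(n+1)/2$ for the synchronized algorithm.

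Two questions remain open. The first is whether an exponential bound for every order and every execution also holds for identical agents on a grid. The second is whether it holds for discs in a workspace without obstacles.
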